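\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Conditional multiple testing of Normal means\\ under arbitrary unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional, or factor-adjusted, multiple testing removes latent factors from $m$ dependent Normal statistics before testing their means. Its guarantees assume that the factors are observed or that the covariance matrix has a special structure. We show that neither assumption is needed when the signals are sparse and randomly located. Given order $n$ replicates of the noise, where $n$ may be polylogarithmic in $m$, one computable procedure has the following two properties for \emph{every} unknown positive definite covariance matrix. Its number of false discoveries is almost surely negligible compared with the number of signals. It also attains the detection boundary of \emph{every} oracle that observes and subtracts $k$ factors, for any prescribed $k=o(\min\{n,m/\log^3m\})$. The factors need not be strong or identifiable, and the oracle's residuals may be strongly correlated and have arbitrarily small variances. Conversely, no procedure has both properties unless $k=o(\min\{n,m\})$. So, when $n\le m/\log^3m$, the condition $k=o(n)$ is necessary and sufficient.
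\end{abstract}

\section{Introduction}

Suppose that we observe $\zeta\sim\mathsf N_m(\mu,\Sigma)$ and wish to find the nonzero entries of $\mu$. Dependence can make the false discovery proportion (FDP) erratic, and the procedure of Benjamini and Hochberg \cite{BH} can even fail to control its expectation \cite{Dob}. Dependence is also an opportunity, because noise shared by many statistics can be subtracted. Conditional multiple testing \cite{LS,FKC,FHG} writes $\zeta=\mu+\eta+v$, where $\eta$ is generated by a few factors, and bases the tests on $\zeta-\eta$.

Chen and Doerge \cite{CD} asked when this approach is stable. They proved a strong law of large numbers (SLLN) for the conditional rejections when $\Sigma$ and $\eta$ are given, under three conditions. The average absolute correlation of $v$ must decay polynomially, which they call a principal correlation structure (PCS). The nonzero variances of $v$ must stay away from zero. Finally, the decomposition must change little with $m$. Their simulations show that removing principal components can leave almost perfectly correlated residuals with almost zero variances. They also note that the approach usually calls for an accurate estimate of $\Sigma$.

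A practitioner has far fewer than $m$ samples, does not see $\eta$, and can hardly check such conditions. This raises two questions. For which $\Sigma$ can the stability and the power promised by conditioning be obtained from the data alone? How many factors can be adjusted for with a given sample size?

\subsection{Main contributions}

For sparse signals at random locations, the answer to the first question is: for all positive definite $\Sigma$.

Let $s$ be the expected number of signal locations. An oracle that subtracts $\eta$ and thresholds the standardized residuals detects the $i$th signal when $|\mu_i|$ exceeds
\[
\sigma_i\sqrt{2\log(m/s)},\qquad \sigma_i^2=\operatorname{Var}(v_i).
\]
We construct a procedure that uses only $\zeta$ and $2n$ replicates of the noise. It does not know $\Sigma$, $s$ or any decomposition. Theorem~\ref{thm:main} shows that, almost surely (a.s.), it makes $o(s)$ false discoveries and misses only $o(s)$ of the signals that exceed this boundary by a fixed factor $1+c$. This holds for each $c>0$ and each decomposition of $\Sigma$ with at most $k$ factors, where $k=o(\min\{n,m/\log^3m\})$ is prescribed. In particular, the FDP tends to zero a.s.\ whenever a positive fraction of the signals exceed the boundary of some such oracle. No condition is placed on the eigenvalues, loadings, residual variances or residual correlations, or on how they vary with $m$.

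Theorem~\ref{thm:lower} answers the second question. If $k$ is a positive fraction of $\min\{n,m\}$, then no procedure attains the oracle's boundary. We also obtain the SLLN at fixed thresholds for every $\Sigma$ (Corollary~\ref{cor:slln}).

The main difficulty is that the $\sigma_i$ are unknown, differ between oracles, and can be smaller than the marginal standard deviations by arbitrarily many orders of magnitude. An estimate of $\Sigma$ that is accurate on the marginal scale is therefore of no use. We let the data choose a scale for each coordinate by a monotone iteration. Monotonicity keeps these random scales above a deterministic barrier, and we need to control the sample covariance matrix only relative to that barrier.

\subsection{Related work}

Principal factor approximation \cite{FHG} treats a known $\Sigma$. Its extension to unknown $\Sigma$ \cite{FH} needs conditions under which the leading eigenvectors can be estimated. Bai and Jeng \cite{BJ} point out that the correlation matrix of its residuals can be arbitrary. Sun, Zhang and Owen \cite{SZO} treated signals as outliers in a regression on estimated loadings, and we use this idea.

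The closest result to ours is that of Wang, Zhao, Hastie and Owen \cite{WZHO}. They attain oracle efficiency for a fixed number of strong factors and independent residuals with variances bounded above and below. McKennan and Nicolae \cite{MN} allow weaker factors, and FarmTest \cite{FKSZ} allows heavy tails and weakly dependent residuals. Kotekal and Gao \cite{KG} determine the gain from equicorrelation in sparse estimation. These works cover some settings that we do not, such as deterministic signal locations, but each restricts $\Sigma$. We know of no earlier procedure that matches factor oracles over all covariance matrices. For independent statistics, the boundary $\sqrt{2\log(m/s)}$ is studied in \cite{AC,ACR}.

Several of our tools have a history. The fixed point of our iteration is a regularized Tyler estimator \cite{Tyler,SBP} for the rows of the data matrix. Equivalently, it equalizes ridge leverage scores, in the spirit of \cite{Forster,CLMMPS}. The monotonicity argument resembles that of Yates \cite{Yates}, and Lemma~\ref{lem:sketch} is a variant of sketching bounds in terms of stable rank \cite{CNW}. The symmetrization in Proposition~\ref{prop:leak} follows Talagrand \cite{Tal}. The counting argument in Proposition~\ref{prop:prune} is akin to the deletion method for upper tails \cite{JR}. Our pruning rule adapts the $l_1$ index of \cite{CD}, which we impose on the rejected set instead of the whole vector.

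\subsection{Organization of article}

Section~\ref{sec:model} describes the model, the oracles and the procedure. Section~\ref{sec:main} analyzes the procedure and proves the main theorem. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:disc} discusses limitations. The three longer proofs are in Appendix~\ref{sec:proofs}.

\section{Multiple testing Normal means with unknown covariance}\label{sec:model}

We write $\ell=\log m$ and $u_r=\sqrt{2\log(m/r)}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, $\preceq$ is the positive semidefinite order, $e_i$ is the $i$th coordinate vector, and $\Phi$ is the standard Normal distribution function. All objects may depend on $m$.

\subsection{The model}

Let $\Sigma$ be any $m\times m$ positive definite matrix. We observe
\[
\zeta=\mu+Z,\qquad Z\sim\mathsf N_m(0,\Sigma),
\]
and two $m\times n$ matrices $W,W'$ whose columns are independent copies of $Z$. This is the usual one-sample problem: an orthogonal transformation turns $2n+1$ independent Normal observations into their scaled mean and $2n$ noise vectors. Residuals play the same role in two-sample and regression problems. If $\Sigma$ is known, $W$ and $W'$ can be simulated.

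Let $\cS\subset\{1,\dots,m\}$ contain each index independently with probability $\pi=s/m$. We assume that $\mu_i=0$ for $i\notin\cS$ and that $(\cS,\mu)$ is independent of $(Z,W,W')$. The values of $\mu$ on $\cS$ are otherwise arbitrary. They may be unbounded and may be chosen with knowledge of $\cS$ and $\Sigma$.

Some condition on the locations is unavoidable. If $\Sigma=I+a\mathbf 1_{\cS}\mathbf 1_{\cS}^\top$ with $a$ large, a mean proportional to $\mathbf 1_{\cS}$ cannot be told from the factor.

For a set $\cR$ of rejected hypotheses, put
\[
R_m=|\cR|,\qquad V_m=|\{i\in\cR:\mu_i=0\}|,\qquad \mathrm{FDP}_m=V_m/\max\{R_m,1\}.
\]

\subsection{Oracle conditional testing}

A \emph{$k$-factor decomposition} is a nonrandom representation
\begin{equation}\label{eq:dec}
\Sigma=\Sigma_\eta+\Sigma_v,\qquad \Sigma_\eta\succeq0,\quad \Sigma_v\succeq0,\quad \operatorname{rank}\Sigma_\eta\le k .
\end{equation}
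It corresponds to $Z=\eta+v$ with $\eta$ and $v$ independent and Normal. Set $\sigma_i^2=(\Sigma_v)_{ii}$. The associated oracle observes $\eta$ and thresholds the p-values $2\Phi(-|\zeta_i-\eta_i|/\sigma_i)$, and it sees $\mu_i$ exactly if $\sigma_i=0$. This is the adjusted conditional procedure of \cite{CD}, called the dependence-adjusted procedure in \cite{FHG}.

The relevant thresholds are of order at most $s/m$. For instance, the Benjamini--Hochberg threshold is at most $2|\cS|/m$ whenever the realized FDP is at most $1/2$. Such a threshold requires $|\zeta_i-\eta_i|\ge(1-o(1))\sigma_iu_s$ when $\pi\to0$. So, for each fixed $c>0$, a signal with $|\mu_i|\le(1-c)\sigma_iu_s$ is found with probability tending to zero. To match the oracle to first order, we must find almost all of
\begin{equation}\label{eq:A}
\cA_c=\{i:\ \mu_i\ne0,\ |\mu_i|\ge(1+c)\,\sigma_i u_s\}
\end{equation}
for each $c>0$.

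\subsection{The procedure}\label{sec:proc}

The procedure has one tuning parameter $\kappa$, a budget for the number of factors. Put
\[
\lambda=m/\kappa,\qquad \eps=(\kappa/n)^{1/4}+(\log\ell)^{-1/4},\qquad \tau=4\sqrt\ell,\qquad \delta=\ell^{-5/4}.
\]
Let $\rho_a$ be Huber's loss, equal to $x^2/2$ for $|x|\le a$ and to $a|x|-a^2/2$ otherwise. Let $\hat\Sigma=WW^\top/n$.

\begin{enumerate}
\item \emph{Scale.} For $D=\diag(d_1,\dots,d_m)$ with positive entries, define
\[
X=(n\lambda D)^{-1/2}W,\qquad M=(X^\top X+I)^{-1},\qquad H=XMX^\top .
\]
Start from $d_i=\hat\Sigma_{ii}$. While $\min_i\lambda H_{ii}<1-\eps$, replace every $d_i$ by $\lambda H_{ii}d_i$ and recompute. From now on $D,X,M,H$ denote the final values, and $x_i^\top$ is the $i$th row of $X$. By convention, nothing is rejected if the loop does not stop.

\item \emph{Adjust.} With $Y=D^{-1/2}\zeta$, compute
\[
\hat b=\operatorname*{argmin}_{b\in\mathbb R^n}\ \sum_{i=1}^m\rho_{2\tau}(Y_i-x_i^\top b)+\tfrac12\|b\|^2,
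\qquad T=Y-X\hat b .
\]

\item \emph{Prune.} Let $\hat\Gamma=n^{-1}(I-H)D^{-1/2}W'W'^\top D^{-1/2}(I-H)$. For each $r\in\{1,2,4,\dots\}$ with $r\le m\ell^{-2}$, start from
\[
\cC=\{i:|T_i|\ge(1+3\eps)u_r\}.
\]
While some $i\in\cC$ has $\sum_{j\in\cC}|\hat\Gamma_{ij}|>\delta|\cC|$, delete the first such $i$ from $\cC$. Call the final set $\cP_r$.

\item \emph{Step up.} Reject $\cR=\cP_r$ for the largest of these $r$ such that $|\cP_r|\ge r$. If there is no such $r$, reject nothing.
\end{enumerate}

\section{Strong laws and oracle power under arbitrary dependence}\label{sec:main}

Throughout this section and the appendix we assume that
\begin{equation}\label{eq:cond}
\ell^6\le\kappa\le m\ell^{-3},\qquad \kappa/n\to0,\qquad \ell^4\le s\le m\ell^{-2}.
\end{equation}
Then $\lambda\ge\ell^3$ and $\eps\to0$. The last condition covers $s=m^{1-\beta}$ for every $0<\beta<1$.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $Cm^{-2}$ for all large $m$. The constants $C$, the $o(\cdot)$ terms and the meaning of ``large $m$'' never depend on $\Sigma$ or $\mu$.

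We often use the following fact. For fixed numbers $0\le a_j\le a$,
\begin{equation}\label{eq:chern}
\mathbb P\Big(\sum_{j\in\cS}a_j>2\pi\sum_{j=1}^ma_j+3a\ell\Big)\le m^{-3}.
\end{equation}
It follows from Markov's inequality, since $\mathbb E\exp(\sum_{j\in\cS}a_j/a)\le\exp(2\pi\sum_ja_j/a)$. In particular, $|\cS|\le3s$ w.h.p.

\subsection{The filtered noise}

Define $z$ and $f$ by
\begin{equation}\label{eq:T}
z=(I-H)D^{-1/2}Z,\qquad T=D^{-1/2}\mu+z+f .
\end{equation}
The vector $z$ is the residual of a ridge regression of the pure noise on $X$, and $f$ is the error caused by the presence of the signals. Given $W$, we have $z\sim\mathsf N_m(0,\Gamma)$ with
\[
\Gamma=(I-H)D^{-1/2}\Sigma D^{-1/2}(I-H).
\]
The first result says that the scales and the filter, both fitted to $W$, remain valid for new noise.

\begin{proposition}\label{prop:filter}
W.h.p.\ Step 1 stops after at most $m\eps^{-1}\log(8\|\Sigma\|\|\Sigma^{-1}\|)$ updates, and
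\begin{equation}\label{eq:filter}
1-\eps\le\lambda H_{ii}\le1\ \text{ and }\ \Gamma_{ii}\le1+\eps\ \text{ for all }i,\qquad \Gamma\preceq2\lambda I .
\end{equation}
\end{proposition}

The condition number of $\Sigma$ enters only the running time, and only through its logarithm.

\subsection{Comparison with an arbitrary oracle}

\begin{proposition}\label{prop:oracle}
Fix a $k$-factor decomposition with $k=o(\kappa)$. W.h.p.\ we have $d_i\le(1+o(1))\sigma_i^2$ for all but $o(s)$ indices $i\in\cS$.
\end{proposition}

\begin{proof}
On an enlarged probability space write $W=W_\eta+W_v$ according to \eqref{eq:dec}, independently of $\cS$. This splits each $x_i$ as $x_i^\eta+x_i^v$. All the $x_i^\eta$ lie in the row space $L$ of $W_\eta$, which has dimension at most $k$. By the chi-squared tail bound, w.h.p.\ $\|x_i^v\|^2\le(1+\eps)\sigma_i^2/(\lambda d_i)$ for all $i$.

Let $Q$ be the orthogonal projection onto $M^{1/2}L$, and put $a_i=\|QM^{1/2}x_i\|^2$. Since $M\preceq I$ and $M^{1/2}X^\top XM^{1/2}\preceq I$,
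\[
H_{ii}=a_i+\|(I-Q)M^{1/2}x_i^v\|^2\le a_i+\|x_i^v\|^2,\qquad \sum_ia_i\le\tr Q\le k .
\]
With \eqref{eq:filter}, this gives $(1-\eps-\lambda a_i)d_i\le(1+\eps)\sigma_i^2$. The set $\cE=\{i:\lambda a_i>\sqrt{k/\kappa}\}$ has at most $m\sqrt{k/\kappa}$ elements and is independent of $\cS$. By \eqref{eq:chern}, w.h.p.\ $|\cE\cap\cS|\le2s\sqrt{k/\kappa}+3\ell=o(s)$.
\end{proof}

\subsection{Leakage of signals and clusters of false discoveries}

Two things could still produce false discoveries. First, the standardized signals $\mu_i/\sqrt{d_i}$ can be enormous and might leak into the null coordinates. The bound $H_{ii}\le1/\lambda$ and the randomness of $\cS$ prevent this.

\begin{proposition}\label{prop:leak}
W.h.p.\ $\sum_{i=1}^m\min\{f_i^2,1\}\le2s\ell^{-1/2}$. If moreover $\pi^2\kappa\ell\to0$, then w.h.p.\ $\max_i|f_i|\le1$.
\end{proposition}

Second, $z$ may contain highly correlated clusters of size comparable to $s$. When $m/s$ is much larger than $n$, there can be too many of them for the filter to remove. Step 3 deletes such clusters when they appear among the candidates, and it spares the scattered signals.

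\begin{proposition}\label{prop:prune}
W.h.p.\ the following statements hold, uniformly over the values of $r$ in Step 3.
\begin{enumerate}
\item[(a)] $\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le C\ell^{-5/2}$ and $\sum_{i\in\cS}z_i^2\le Cs$.
\item[(b)] At most $Cs\ell^{-1/4}$ elements of $\cS$ are deleted in forming $\cP_r$.
\item[(c)] If $|\cP_r|\ge r$, then $|\{i\in\cP_r:|z_i|\ge(1+2\eps)u_r\}|=o(|\cP_r|)$.
\end{enumerate}
\end{proposition}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}, and let $\Sigma=\Sigma_m$ be any sequence of positive definite matrices. Whatever the joint law of the data across different $m$, the procedure of Section~\ref{sec:proc} has the following properties.
\begin{enumerate}
\item[(i)] $V_m/s\to0$ a.s.
\item[(ii)] For every sequence of $k$-factor decompositions with $k=o(\kappa)$ and every $c>0$,
\[
|\cA_c\setminus\cR|/s\to0\quad\text{a.s.}
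\]
Moreover, $\mathrm{FDP}_m\to0$ a.s.\ on the event $\{\liminf_m|\cA_c|/s>0\}$.
\item[(iii)] If $\pi^2\kappa\ell\to0$, then $\mathrm{FDP}_m\to0$ a.s., whatever the sizes of the signals.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Propositions~\ref{prop:filter}--\ref{prop:prune} and on $\{|\cS|\le3s\}$. By the Borel--Cantelli lemma, a.s.\ they hold for all large $m$.

Each $r$ in Step 3 satisfies $\eps u_r\ge2(\log\ell)^{1/4}\ge1$. By \eqref{eq:T}, an index $i\in\cP_r$ with $\mu_i=0$ and $|f_i|\le1$ therefore has $|z_i|\ge(1+2\eps)u_r$. Proposition~\ref{prop:prune}(c) gives
\begin{equation}\label{eq:V}
V_m\le o(1)R_m+|\{i:|f_i|>1\}| .
\end{equation}
By Proposition~\ref{prop:leak}, the last term is $o(s)$. Since $R_m\le V_m+3s$, we obtain (i). Under the condition in (iii) the last term vanishes, which proves (iii).

For (ii), let $r_0$ be the largest power of two not exceeding $s/u_s$. It is one of the values in Step 3, $r_0=o(s)$, and $u_{r_0}/u_s\to1$. By Propositions~\ref{prop:oracle}, \ref{prop:leak} and \ref{prop:prune}(a), all but $o(s)$ indices $i\in\cA_c$ satisfy
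\[
d_i\le(1+o(1))\sigma_i^2,\qquad |f_i|\le1,\qquad z_i^2\le u_s .
\]
For these indices, $|T_i|\ge(1+c-o(1))u_s\ge(1+3\eps)u_r$ for every $r\ge r_0$. By Proposition~\ref{prop:prune}(b), $|\cA_c\setminus\cP_r|=o(s)$ uniformly in $r\ge r_0$.

If $|\cP_{r_0}|\ge r_0$, then Step 4 selects some $r\ge r_0$. Otherwise $|\cA_c|\le r_0+o(s)=o(s)$. In both cases $|\cA_c\setminus\cR|=o(s)$. The assertion on the FDP follows from (i) and $R_m\ge|\cA_c|-o(s)$.
\end{proof}

To apply the theorem, suppose that $n/\ell^6\to\infty$ and put $n_*=\min\{n,m\ell^{-3}\}$. For any prescribed $k=o(n_*)$, the choice $\kappa=\max\{\ell^6,\sqrt{kn_*}\}$ satisfies \eqref{eq:cond} and $k=o(\kappa)$. The same procedure then matches the oracle that removes $k$ principal components, the oracle that removes $k$ true confounders, and the oracle that regresses on the noise of $k$ fixed negative controls.

The adjusted statistics also yield null p-values whose empirical distribution converges, as the weak dependence assumption of \cite{STS} requires. Since $\Gamma_{ii}$ may be smaller than one, we first add independent noise.

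\begin{corollary}\label{cor:slln}
Assume \eqref{eq:cond}. Let $\xi_1,\dots,\xi_m$ be independent standard Normal variables, independent of the data, and put $\hat p_i=2\Phi(-|T_i+(1-\hat\Gamma_{ii})_+^{1/2}\xi_i|)$. For every sequence $\Sigma_m$,
\[
\sup_{0\le t\le1}\Big|\,m^{-1}|\{i:\mu_i=0,\ \hat p_i\le t\}|-t\,\Big|\to0\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
Given $(W,W')$, the variables $\tilde z_i=z_i+(1-\hat\Gamma_{ii})_+^{1/2}\xi_i$ are jointly Normal and centered. W.h.p.\ their variances are $1+o(1)$ and their covariance matrix has norm at most $3\lambda$. Let $g$ be bounded and $1$-Lipschitz. Then $m^{-1}\sum_ig(\tilde z_i)$ is a $\sqrt{3/\kappa}$-Lipschitz function of a standard Normal vector. By Gaussian concentration and $\kappa/\ell\to\infty$, it converges a.s.\ to $\int g\,d\Phi$.

Adding $f_i$ to each $\tilde z_i$ changes this average by $o(1)$, by Proposition~\ref{prop:leak}. So does omitting the $o(m)$ signals. A countable family of functions $g$ now gives weak convergence a.s., and the convergence of the distribution functions is uniform because the limit is continuous.
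\end{proof}

\section{An example for which no procedure matches the oracle}\label{sec:lower}

The restriction on the number of factors is not an artifact of our method.

\begin{theorem}\label{thm:lower}
Suppose that $n\to\infty$, $\pi\to0$, and $k\ge a\min\{2n,m\}$ for a constant $a>0$. Fix $c>0$ with $(1+c)^2<1+a$, and let $\mu_i=(1+c)u_s$ for $i\in\cS$. For every sequence of procedures based on $(\zeta,W,W')$, there are $m\times k$ matrices $B$ such that, under $\Sigma=BB^\top+I$,
\[
\liminf_{m\to\infty}\ s^{-1}\,\mathbb E\big[V_m+|\cS\setminus\cR|\big]\ge1 .
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound on average when $B$ has independent standard Normal entries. Write $(Z,W,W')=BF+G$, where $F$ and $G$ also have independent standard Normal entries. Let $b_1,\dots,b_m$ be the rows of $B$ and $F_0,\dots,F_{2n}$ the columns of $F$.

Fix $i$. Reveal $W$, $W'$, the set $\cS\setminus\{i\}$ and all $Z_j$ with $j\ne i$. Reveal also $F$ if $2n\le m$, and $B$ otherwise. Given this information, $Z_i$ is Normal with a known mean. Its variance is, in the two cases,
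\[
\omega=1+F_0^\top\Big(I+\sum_{j\ge1}F_jF_j^\top\Big)^{-1}F_0
\qquad\text{or}\qquad
\omega=1+b_i^\top\Big(I+\sum_{j\ne i}b_jb_j^\top\Big)^{-1}b_i .
\]
For $A$ positive definite we have $x^\top A^{-1}x\ge\|x\|^4/(x^\top Ax)$. Hence $\omega\ge1+\chi^2_k/(1+\chi_p^2)$ for chi-squared variables with $k$ and $p\le\min\{2n,m\}$ degrees of freedom. So there is a constant $c'>0$ such that, with probability tending to one,
\[
\Delta^2:=(1+c)^2u_s^2/\omega\le2(1-c')\log(1/\pi).
\]

The event $\{i\in\cS\}$ is independent of $Z_i$ and of the revealed information. Let $g_0$ and $g_1$ be the conditional densities of $\zeta_i$ when $i\notin\cS$ and $i\in\cS$. Any decision about $i$ is wrong with conditional probability at least
\[
\int\min\{(1-\pi)g_0,\pi g_1\}\ \ge\ \pi\,\mathbb P_{g_1}\Big(\log\frac{g_1}{g_0}\le\log\frac{1-\pi}{\pi}\Big).
\]
Under $g_1$ the log-likelihood ratio has mean $\Delta^2/2$ and variance $\Delta^2$. By Chebyshev's inequality, the right side is $(1-o(1))\pi$ whenever the bound on $\Delta^2$ holds. Summing over $i$ proves the claim.
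\end{proof}

In this example $\cA_c=\cS$ for the decomposition with $\Sigma_v=I$, yet no procedure does asymptotically better than rejecting nothing.

When $s\to\infty$, the theorem also rules out conclusions (i) and (ii) of Theorem~\ref{thm:main} in probability. Indeed, suppose a procedure satisfied them, and replace its output by the empty set whenever $R_m>2s$. Its loss divided by $s$ would still tend to zero in probability and would be at most $2+|\cS|/s$. It would therefore tend to zero in mean, contradicting Theorem~\ref{thm:lower}. The argument applies along subsequences. So, if $n/\ell^6\to\infty$, $n\le m\ell^{-3}$ and $s$ is as in \eqref{eq:cond}, all $k$-factor oracles can be matched for all $\Sigma$ if and only if $k=o(n)$.

\section{Discussion}\label{sec:disc}

For sparse, randomly located signals, conditional multiple testing needs no factor model. The dependence conditions of \cite{CD}, and the conditions on factor strength used elsewhere, can be replaced by a comparison between the number of factors and the sample size.

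The results have limits. They match the oracle's boundary to first order and say nothing about signals within a factor $1+o(1)$ of it. They do not cover a fixed positive proportion of signals. Outside the range of Theorem~\ref{thm:main}(iii), if almost no signal is detectable, we prove $V_m=o(s)$ but no bound on the FDP. For $n>m/\log^3m$, which includes the case of known $\Sigma$, a factor of at most $\log^3m$ separates the sufficient and necessary conditions on $k$. Finally, the powers of $\log m$ and the value of $\eps$ were chosen to keep the proofs short. They are not meant as finite-sample recommendations, and we have not studied the procedure numerically.

\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $m$ is large and $q=\lceil3\ell\rceil$. Besides textbook inequalities, we use two results.

\emph{Covariance estimation} \cite[Corollary 2]{KL}. Let $\hat S$ be the empirical second moment matrix of $n$ independent $\mathsf N(0,S)$ vectors, and put $\nu=\tr S/\|S\|$. For $t\ge1$, with probability at least $1-e^{-t}$,
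\begin{equation}\label{eq:KL}
\|\hat S-S\|\le C\|S\|\Big(\sqrt{\frac{\nu+t}{n}}+\frac{\nu+t}{n}\Big).
\end{equation}

\emph{Contraction} \cite[Theorem 4.12]{LT}. For independent random signs $\xi_i$ and a bounded set $K\subset\mathbb R^m$,
\begin{equation}\label{eq:contr}
\Big\|\sup_{y\in K}\Big|\sum_i\xi_i|y_i|\Big|\Big\|_{L^q}\le2\,\Big\|\sup_{y\in K}\Big|\sum_i\xi_iy_i\Big|\Big\|_{L^q}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:filter}}

For $S\succeq0$ and a positive diagonal matrix $\Psi=\diag(\psi_i)$, define
\begin{equation}\label{eq:phi}
\varphi_i(S,\Psi)=\min_{h\in\mathbb R^m}\ \big\{(e_i-h)^\top S(e_i-h)+h^\top\Psi h\big\}.
\end{equation}
This function is nondecreasing in $S$ and in $\Psi$, and it is at most $S_{ii}$. The minimizer is $h=(S+\Psi)^{-1}Se_i$, and substitution gives
\begin{equation}\label{eq:phi2}
\varphi_i(S,\Psi)=\psi_i\,[A(A+I)^{-1}]_{ii},\qquad A=\Psi^{-1/2}S\Psi^{-1/2}.
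\end{equation}
For $S=\hat\Sigma$ and $\Psi=\lambda D$ we have $A=XX^\top$ and $A(A+I)^{-1}=H$. So the update in Step 1 of the procedure is $d_i\mapsto\varphi_i(\hat\Sigma,\lambda D)$. The first update increases no $d_i$, and by monotonicity neither does any later one. Hence $\lambda H_{ii}\le1$ at every iterate.

\textbf{Step 1: a deterministic barrier.} Put $\lambda_0=\lambda/2$, and let $a_0$ be the smallest eigenvalue of $\Sigma$. Iterate $\psi_i\mapsto\lambda_0\varphi_i(\Sigma,\Psi)$, starting from $\psi_i=\lambda_0\Sigma_{ii}$. The iterates decrease. They stay above $\psi_*=(\lambda_0-1)a_0$, because
\[
\lambda_0\varphi_i(\Sigma,\psi_*I)\ge\lambda_0\frac{a_0\psi_*}{a_0+\psi_*}=\psi_* .
\]
By continuity, their limit $\Psi_0=\diag(\psi_{0,i})$ satisfies $\psi_{0,i}=\lambda_0\varphi_i(\Sigma,\Psi_0)\ge\psi_*$. Let $\alpha_1,\dots,\alpha_m$ be the eigenvalues of $\Psi_0^{-1/2}\Sigma\Psi_0^{-1/2}$. By \eqref{eq:phi2}, $\sum_j\alpha_j/(1+\alpha_j)=m/\lambda_0=2\kappa$. Therefore
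\begin{equation}\label{eq:eff}
\sum_j\min\{\alpha_j,1\}\le4\kappa .
\end{equation}

\textbf{Step 2: comparison of $\hat\Sigma$ with $\Sigma$ above the barrier.}

\begin{lemma}\label{lem:sketch}
W.h.p.\ $\hat\Sigma_{ii}\le2\Sigma_{ii}$ for all $i$, and
\begin{equation}\label{eq:sketch}
x^\top\Sigma x+h^\top\Psi h\le(1+\eps)\big(x^\top\hat\Sigma x+h^\top\Psi h\big),\qquad x=te_i-h,
\end{equation}
simultaneously for all $i$, all $t\in\mathbb R$, all $h\in\mathbb R^m$ and all $\Psi\succeq\Psi_0$.
\end{lemma}

\begin{proof}
Write $W=\Sigma^{1/2}G$, where $G$ has independent standard Normal entries. Split the singular value decomposition of $\Sigma^{1/2}\Psi_0^{-1/2}$ as $B_1+B_2$, where $B_1$ carries the singular values larger than one. Then $\|B_2\|\le1$, and \eqref{eq:eff} gives $\operatorname{rank}B_1+\tr(B_2^\top B_2)\le4\kappa$.

Let the columns of $U_i$ be an orthonormal basis of the span of $\Sigma^{1/2}e_i$ and the range of $B_1$. Put $K_i=(U_i,\,-B_2)$. This matrix is nonrandom, $1\le\|K_i\|^2\le2$, and $\tr(K_i^\top K_i)\le4\kappa+1$. Apply \eqref{eq:KL} to the columns of $K_i^\top G$ with failure probability $m^{-3}$. W.h.p., for all $i$,
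\[
\|K_i^\top(GG^\top/n-I)K_i\|\le C\sqrt{\kappa/n}.
\]

Now put $y=\Sigma^{1/2}x$ and $g=\Psi_0^{1/2}h$. Then $y+B_2g=t\Sigma^{1/2}e_i-B_1g=U_ia$ for a vector $a$ with $\|a\|\le\|y\|+\|g\|$. Thus $y=K_i(a^\top,g^\top)^\top$, and
\[
|x^\top(\hat\Sigma-\Sigma)x|\le C\sqrt{\kappa/n}\,(\|a\|^2+\|g\|^2)\le3C\sqrt{\kappa/n}\,\big(x^\top\Sigma x+h^\top\Psi_0h\big).
\]
The last bound remains true with $\Psi$ in place of $\Psi_0$. Since $\sqrt{\kappa/n}=o(\eps)$, rearranging gives \eqref{eq:sketch}. The case $h=0$ gives $\hat\Sigma_{ii}\le2\Sigma_{ii}$.
\end{proof}

\textbf{Step 3: the iterates stay above the barrier.} Work on the event of Lemma~\ref{lem:sketch}. Minimizing \eqref{eq:sketch} over $h$, with $t=1$ and $\Psi=\Psi_0$, yields
\[
\lambda\hat\Sigma_{ii}\ge\lambda\varphi_i(\hat\Sigma,\Psi_0)\ge\frac{\lambda\varphi_i(\Sigma,\Psi_0)}{1+\eps}=\frac{2\psi_{0,i}}{1+\eps}\ge\psi_{0,i}.
\]
So the initial $D$ satisfies $\lambda D\succeq\Psi_0$, and by monotonicity every update preserves this inequality.

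In particular, $a_0/4\le d_i\le2\|\Sigma\|$ at all times. Each update multiplies $\prod_id_i$ by less than $1-\eps$. This gives the bound on the number of updates, and the stopping rule gives $\lambda H_{ii}\ge1-\eps$.

\textbf{Step 4: the bounds on $\Gamma$.} Take $\Psi=\lambda D$ for the final $D$, and let $h$ attain $\varphi_i(\hat\Sigma,\Psi)$. Then $e_i-h=(\hat\Sigma+\Psi)^{-1}\Psi e_i$. Since $I-H=(XX^\top+I)^{-1}$, we get $\sqrt{d_i}\,z_i=(e_i-h)^\top Z$. By \eqref{eq:sketch},
\[
d_i\Gamma_{ii}=(e_i-h)^\top\Sigma(e_i-h)\le(1+\eps)\varphi_i(\hat\Sigma,\Psi)=(1+\eps)\lambda H_{ii}d_i\le(1+\eps)d_i .
\]
The case $t=0$ of \eqref{eq:sketch} gives $\Sigma\preceq2(\hat\Sigma+\lambda D)$, that is, $D^{-1/2}\Sigma D^{-1/2}\preceq2\lambda(I-H)^{-1}$. Hence $\Gamma\preceq2\lambda(I-H)\preceq2\lambda I$. \qed

\subsection{Proof of Proposition~\ref{prop:leak}}

Condition on a value of $W$ for which \eqref{eq:filter} holds. Since $\Gamma_{ii}\le2$, w.h.p.\ $\max_i|z_i|\le\tau$.

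Put $\theta=D^{-1/2}\mu$ and $b_0=MX^\top D^{-1/2}Z$. Then $z=D^{-1/2}Z-Xb_0$ and $X^\top z=b_0$. After the substitution $b=b_0-\beta$, the objective in Step 2 of the procedure equals, up to an additive constant,
\[
F(\beta)=\sum_i\big\{\rho_{2\tau}(\theta_i+z_i+x_i^\top\beta)-\rho_{2\tau}(\theta_i+z_i)-z_ix_i^\top\beta\big\}+\tfrac12\|\beta\|^2 .
\]
The function $F$ is strictly convex, $F(0)=0$, and its minimizer $\hat\beta$ satisfies $f=X\hat\beta$.

\textbf{Step 1: a lower bound on $F$.} Write $y=X\beta$, and suppose $\max_i|z_i|\le\tau$. For $i\notin\cS$, the $i$th summand is at least $\rho_\tau(y_i)$, because $\rho_{2\tau}''(z_i+t)\ge\rho_\tau''(t)$ for almost every $t$. For $i\in\cS$, it is at least $-3\tau|y_i|\ge\rho_\tau(y_i)-4\tau|y_i|$. Thus, whatever the values of $\theta$ on $\cS$,
\begin{equation}\label{eq:F}
F(\beta)\ge J(\beta)-4\tau\sum_{i\in\cS}|y_i|,\qquad J(\beta)=\sum_i\rho_\tau(y_i)+\tfrac12\|\beta\|^2 .
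\end{equation}

\textbf{Step 2: a uniform bound on the sum over $\cS$.} Let $h=s\ell^{-1/2}$ and suppose $J(\beta)\le h$. Split $y=y'+y''$, where $y'$ contains the entries exceeding $\tau$ in absolute value. Then
\[
\|y'\|_1\le2h/\tau,\qquad \|y''\|^2+\|\beta\|^2\le2h,\qquad\|y\|_1\le2h/\tau+\sqrt{2mh}.
\]
For any $w\in\mathbb R^m$, the definition of $M$ gives
\[
w^\top y=(Hw)^\top y+(MX^\top w)^\top\beta,\qquad \|Hw\|^2+\|MX^\top w\|^2=\|H^{1/2}w\|^2 .
\]
Consequently
\begin{equation}\label{eq:dual}
|w^\top y|\le(2h/\tau)\|Hw\|_\infty+\sqrt{2h}\,\|H^{1/2}w\| .
\end{equation}

Take $w_i=\xi_i1_{\{i\in\cS\}}$ with independent random signs $\xi_i$. We have $\sum_jH_{ij}^2\le H_{ii}\le1/\lambda$. Khintchine's inequality, conditionally on $\cS$, gives
\[
\big\|\,\|Hw\|_\infty\big\|_{L^q}\le m^{1/q}\sqrt{q/\lambda}\le C\sqrt{\ell/\lambda}.
\]
Applying it to each coordinate of $H^{1/2}w$ and using the triangle inequality in $L^{q/2}$ gives
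\[
\big\|\,\|H^{1/2}w\|\,\big\|_{L^q}\le\big\|\sqrt{q|\cS|/\lambda}\big\|_{L^q}\le C\sqrt{\ell s/\lambda},
\]
where the last step uses $\mathbb Ee^{|\cS|}\le e^{2s}$ and $q\le s$.

By symmetrization and \eqref{eq:contr}, the $L^q$ norm of $\sup_{J\le h}|\sum_i(1_{\{i\in\cS\}}-\pi)|y_i||$ is at most four times that of $\sup_{J\le h}|w^\top y|$. So, by \eqref{eq:dual} and Markov's inequality, with probability at least $1-e^{-q}$,
\[
4\tau\sup_{J(\beta)\le h}\ \sum_{i\in\cS}|y_i|\le C\big(\pi+\sqrt{\ell/\lambda}\big)h+C\sqrt{h\,\ell s\,(\pi+\ell/\lambda)} .
\]
By \eqref{eq:cond}, $\pi+\ell/\lambda\le2\ell^{-2}$. The right side is therefore $o(h)$.

\textbf{Step 3: localization.} By \eqref{eq:F} and Step 2, w.h.p.\ $F>0$ on $\{J=h\}$. By convexity, $F\le0$ on the segment from $0$ to $\hat\beta$. Since $J$ is continuous and $J(0)=0$, we conclude that $J(\hat\beta)<h$. The first claim follows from $\rho_\tau(t)\ge\min\{t^2,1\}/2$.

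\textbf{Step 4: the uniform bound.} Suppose $\pi^2\kappa\ell\to0$. We have $|H_{ij}|\le1/\lambda$ and $\sum_j|H_{ij}|\le\sqrt{m/\lambda}=\sqrt\kappa$. By \eqref{eq:chern}, w.h.p.
\[
\max_i\sum_{j\in\cS}|H_{ij}|\le2\pi\sqrt\kappa+3\ell/\lambda=o(1/\tau).
\]
For $y\in[-1,1]^m$ define $g(y)=z+y-\rho_{2\tau}'(\theta+z+y)$, coordinatewise. This vector vanishes outside $\cS$, and its entries are at most $4\tau$ in absolute value. So $y\mapsto Hg(y)$ maps the cube continuously into itself, and by Brouwer's theorem it has a fixed point $y$.

Put $\beta=MX^\top g(y)$. Then $X\beta=y$ and $\nabla F(\beta)=X^\top(y-g(y))+\beta=0$. Hence $\beta=\hat\beta$, and $f=y$ lies in the cube. \qed

\subsection{Proof of Proposition~\ref{prop:prune}}

Again condition on a value of $W$ for which \eqref{eq:filter} holds.

\textbf{Part (a).} Apply \eqref{eq:KL} to each $2\times2$ principal submatrix of $\Gamma$, with $t=4\ell$. W.h.p.\ all entries of $\hat\Gamma-\Gamma$ are at most $C\sqrt{\ell/n}\le C\ell^{-5/2}$ in absolute value.

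Next, $(\Gamma^2)_{jj}\le2\lambda\Gamma_{jj}\le4\lambda$, so $\sum_i|\Gamma_{ij}|\le2\sqrt{m\lambda}\le2m\ell^{-3}$. By \eqref{eq:chern} and $s\ge\ell^4$, w.h.p.
\begin{equation}\label{eq:rows}
\max_j\sum_{i\in\cS}|\Gamma_{ij}|\le10s\ell^{-3},\qquad \max_j\sum_{i\in\cS}|\hat\Gamma_{ij}|\le Cs\ell^{-5/2},\qquad|\cS|\le3s,
\end{equation}
where the maxima run over all $1\le j\le m$. Given such an $\cS$, the covariance matrix of $(z_i)_{i\in\cS}$ has trace at most $6s$ and norm at most $10s\ell^{-3}$. Gaussian concentration for the Euclidean norm gives $\sum_{i\in\cS}z_i^2\le Cs$ w.h.p.

\textbf{Part (b).} Fix $r$ and an integer $p\ge0$. Consider the deletions made while $2^{p-1}<|\cC|\le2^p$, and let $\cC_p$ be the current set just before the first of them. Every index $i$ deleted in this phase satisfies $\sum_{j\in\cC_p}|\hat\Gamma_{ij}|>\delta2^{p-1}$. On the other hand, \eqref{eq:rows} gives
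\[
\sum_{j\in\cC_p}\sum_{i\in\cS}|\hat\Gamma_{ij}|\le2^pCs\ell^{-5/2}.
\]
So at most $2Cs\ell^{-5/2}/\delta=2Cs\ell^{-5/4}$ elements of $\cS$ are deleted in this phase. There are $O(\ell)$ phases.

\textbf{Part (c).} Call a tuple $(i_1,\dots,i_q)\in\{1,\dots,m\}^q$, with repetitions allowed, \emph{scattered} if
\[
\sum_{a\ne b}|\Gamma_{i_ai_b}|\le\eps q .
\]
Call it \emph{high} if $|z_{i_a}|\ge(1+2\eps)u_r$ for all $a$. For a scattered tuple, each signed sum $\sum_a\pm z_{i_a}$ has variance at most $(1+2\eps)q$. A union bound over the signs shows that the tuple is high with probability at most
\[
2^q\exp\{-q(1+2\eps)u_r^2/2\}=\big\{2(r/m)^{1+2\eps}\big\}^q\le\big(2\ell^{-4\eps}r/m\big)^q .
\]
Apply Markov's inequality and take a union bound over the $O(\ell)$ values of $r$. W.h.p., for every $r$, the number of tuples that are both scattered and high is at most $(2e\,\ell^{-4\eps}r)^q$.

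Let $\cB=\{i\in\cP_r:|z_i|\ge(1+2\eps)u_r\}$, and suppose that $|\cB|>4q\delta|\cP_r|/\eps$. By the pruning rule and part (a), every $i\in\cP_r$ satisfies $\sum_{j\in\cP_r}|\Gamma_{ij}|\le2\delta|\cP_r|$. For a uniformly chosen tuple in $\cB^q$, the mean of $\sum_{a\ne b}|\Gamma_{i_ai_b}|$ is therefore at most
\[
2q^2\delta|\cP_r|/|\cB|\le\eps q/2 .
\]
So at least half of the tuples in $\cB^q$ are scattered, and all of them are high. It follows that $|\cB|\le4e\,\ell^{-4\eps}r$.

Whether or not the supposition holds, $|\cP_r|\ge r$ thus implies
\[
|\cB|\le\big(4q\delta/\eps+4e\,\ell^{-4\eps}\big)|\cP_r| .
\]
The factor in parentheses tends to zero, because $q\delta=O(\ell^{-1/4})$ and $\eps\ge(\log\ell)^{-1/4}$. \qed

\end{document}
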